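\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\tl}{\tilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\TV}{d_{\rm TV}}

\begin{document}
\title[Ergodicity of Poisson randomized midpoint Langevin Monte Carlo]
{A short proof of the geometric ergodicity of Poisson randomized midpoint Langevin Monte Carlo}
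\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way to sample from $\pi(\dif x)\propto\exp(-U(x))\dif x$ on $\R^d$ is to discretize the Langevin diffusion. For strongly convex $U$ with Lipschitz gradient, Shen and Su (2025) proved that Poisson randomized midpoint Langevin Monte Carlo (PRLMC) has a unique stationary distribution, bounded its second moment, and obtained geometric convergence in total variation. We first give a short proof of this theorem that uses no ergodic theory of Markov chains. One step of PRLMC is a mean-square contraction followed by Gaussian noise, so Banach's fixed point theorem suffices. The resulting rate is explicit and independent of the dimension. We then recover their bounds on the bias and on the decreasing-step scheme from a one-step comparison with the diffusion.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the long-time behaviour of a randomized discretization of the Langevin diffusion
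\begin{align}\label{ld}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t ,
\end{align}
driven by a Brownian motion $B$ in $\R^d$. For the potentials considered here, \eqref{ld} leaves $\pi(\dif x)\propto e^{-U(x)}\dif x$ invariant; see Roberts and Tweedie \cite{RT}. Freezing the drift over steps of length $\eta$ gives the unadjusted Langevin algorithm (ULA), whose Wasserstein error was bounded by Durmus and Moulines \cite{DM} and by Dalalyan and Karagulyan \cite{DK}. Pedrotti and Whalley \cite{PeW} recently showed that its bias is $O(\eta)$ even without a bound on $\nabla^3U$. Shen and Lee \cite{SL} evaluated the drift at a random time within each step, and He et al.\ \cite{HBE} proved that this randomized midpoint chain is ergodic.

Kandasamy and Nagaraj \cite{KN} replaced the single midpoint by a random subset of a grid. For this Poisson randomized midpoint Langevin Monte Carlo (PRLMC), Srinivasan and Nagaraj \cite{SN} gave Wasserstein upper bounds, and Chen et al.\ \cite{CCLZ} gave lower bounds using Gaussian targets. We take the algorithm in the form studied by Shen and Su \cite{SS}.

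Fix an integer $K\geq1$ and put $s_i=i\eta/K$ for $0\leq i<K$. Let $H_0,\dots,H_{K-1}$ be i.i.d.\ Bernoulli variables with parameter $1/K$, and let $\zeta_0,\dots,\zeta_{K-1},\xi$ be standard Gaussian vectors in $\R^d$. The three objects $(H_i)$, $(\zeta_i)$ and $\xi$ are independent. The joint law of the $\zeta_i$ is fixed but arbitrary: they are independent in \cite[Section 1]{SS} and equal in \cite[Section 5]{SS}. Write
\begin{align*}
T_s(x)&=x-s\nabla U(x), & \hat x_i&=T_{s_i}(x)+\sqrt{2s_i}\,\zeta_i,\\
S(x)&=\sum_{i=0}^{K-1}H_i\big(\nabla U(\hat x_i)-\nabla U(x)\big), & G(x)&=T_\eta(x)-\eta S(x).
\end{align*}
With independent copies $(G_n,\xi_n)$ of $(G,\xi)$, PRLMC is the Markov chain
\begin{align}\label{prlmc}
\tl X_{n}=G_{n}(\tl X_{n-1})+\sqrt{2\eta}\,\xi_{n},\qquad n\geq1 .
\end{align}
Its kernel is denoted by $Q_\eta$.

The main theorem of Shen and Su \cite[Theorem 2.3]{SS} is the geometric ergodicity of \eqref{prlmc}, together with a second moment bound. Their proof is the only one we know. It uses the transition density to construct small sets, verifies a Lyapunov condition, deduces exponential moments of return times, and then quotes a general ergodic theorem. The rate is not identified.

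We use contraction instead. The strategy is classical. Contraction on average underlies the theory of iterated random functions, surveyed by Diaconis and Freedman \cite{DF}. Spending the last step to pass to total variation is the one-shot coupling of Roberts and Rosenthal \cite{RR} and Madras and Sezer \cite{MS}. For ULA see \cite{DM}. The closest recent arguments are those of Paulin and Whalley \cite[Proposition 1]{PaW} for unbiased stochastic gradients and of \cite[Lemma A.1]{Ab}, which also reaches total variation, for minibatch chains. Contraction was proved for the randomized midpoint step by Xiong and Rao \cite[Lemma 3.9]{XR}, and for Heun's step in \cite[Proposition 3.2]{CCLZ}.

In PRLMC the gradient estimate is biased, and it gives $\nabla U(x)$ the weight $1-\sum_iH_i$, which can be negative. So the monotonicity of $\nabla U$ cannot be used path by path. However, this weight has mean zero, and it therefore affects the mean-square distance only at order $\eta^2$.

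The paper contains the following.

(1) A short proof of \cite[Theorem 2.3]{SS}, with an explicit dimension-free rate and a moment bound at least as good. It uses no transition density, small set, return time or ergodic theorem.

(2) A proof of the decreasing-step rate \cite[Theorem 2.8]{SS} in the stronger distance $W_2$. A scalar recursion replaces the Lindeberg method, the Jacobi flows and the derivative bounds for the semigroup.

(3) The Wasserstein bounds of \cite{SS}, with constants no larger. Here the coupling is that of \cite[Lemma 5.1]{SS}, and the splitting of the error into mean and fluctuation is standard \cite{DM,DK,LZT}. The saving is more modest: one Taylor estimate replaces the It\^o expansions and the imported lemmas.

\textbf{Notations} We write $|\cdot|$ for the Euclidean norm, $\Lcal(X)$ for the law of $X$, and $\|X\|_2=(\E|X|^2)^{1/2}$. For probability measures, $\mu(f)=\int f\,\dif\mu$ and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. On the set $\Pcal_2$ of laws with finite second moment, $W_2(\mu,\nu)$ is the infimum of $\|X-Y\|_2$ over $X\sim\mu$, $Y\sim\nu$. The infimum is attained, and $(\Pcal_2,W_2)$ is a complete metric space \cite[Theorems 4.1 and 6.18]{Vi}. Let $\Gcal$ be the class of $\mathcal C^2$ functions with $|\nabla h|\leq1$ and $\|\nabla^2h\|_{\rm op}\leq1$ everywhere, and let $d_\Gcal(\mu,\nu)=\sup_{h\in\Gcal}|\mu(h)-\nu(h)|$. Clearly $d_\Gcal\leq W_2$. Whenever $G$ or $S$ is evaluated at a random point, that point is independent of $((H_i),(\zeta_i),\xi)$.

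Section \ref{mr} states the results, numbered as their counterparts in \cite{SS}. Section \ref{sec3} treats constant steps and contains the whole proof of the main theorem. Sections \ref{sec4} and \ref{sec5} treat variable steps, using two auxiliary results proved in Appendix \ref{app}.

\section{Assumptions and Main Results}\label{mr}

The following hypothesis is in force throughout.

\begin{assumption}\label{ass}
The potential $U$ is differentiable, $\nabla U(0)=0$, and for some $0<m\leq L$,
\begin{align}\label{m}
\frac m2|x-y|^2\leq U(y)-U(x)-\langle\nabla U(x),y-x\rangle\leq\frac L2|x-y|^2,\qquad x,y\in\R^d .
\end{align}
\end{assumption}

\begin{remark}
Suppose that $0\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac\ell2|x-y|^2$ for all $x,y$. By \cite[Theorem 2.1.5]{Ne},
\begin{align}\label{coco}
|\nabla f(x)-\nabla f(y)|^2\leq\ell\,\langle x-y,\nabla f(x)-\nabla f(y)\rangle ,
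\end{align}
so $\nabla f$ is $\ell$-Lipschitz. Taking $f=U$ shows that $\nabla U$ is $L$-Lipschitz. Taking $f=\frac12|\cdot|^2-sU$ gives
\begin{align}\label{T}
|T_s(x)-T_s(y)|\leq(1-ms)|x-y|,\qquad 0\leq s\leq1/L .
\end{align}
Finally, adding \eqref{m} to its copy with $x$ and $y$ exchanged gives
\begin{align}\label{mono}
\langle x-y,\nabla U(x)-\nabla U(y)\rangle\geq m|x-y|^2 .
\end{align}
\end{remark}

Here is the main theorem.

\begin{theorem}\label{ms}
Let Assumption \ref{ass} hold and let $0<\eta\leq m/(6L^2)$. Then the chain \eqref{prlmc} has exactly one stationary distribution $\pi_\eta$, and $\pi_\eta(|x|^2)\leq2d/m$. For every starting point $\tl X_0=x$ and every $n\geq1$,
\begin{align}\label{tv}
\TV(\Lcal(\tl X_n),\pi_\eta)\leq\frac{|x|+\sqrt{2d/m}}{3\sqrt\eta}\,(1-m\eta)^{n/2}.
\end{align}
In particular, for $1<\delta<(1-m\eta)^{-1/2}$,
\begin{align*}
\sum_{n=1}^\infty\delta^n\TV(\Lcal(\tl X_n),\pi_\eta)<\infty
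\qquad\text{and}\qquad \TV(\Lcal(\tl X_n),\pi_\eta)=o(\delta^{-n}).
\end{align*}
\end{theorem}

The same hypotheses give a first bound on the bias.

\begin{proposition}\label{ms2}
In the setting of Theorem \ref{ms}, $W_2(\pi_\eta,\pi)\leq(2L/m)\sqrt{2d\eta}$.
\end{proposition}

\begin{remark}
Theorem 2.3 of \cite{SS} is stated for $\eta$ below some $\eta_0(m,L)\in(0,1)$, for some $\delta>1$, and with the moment bound
\begin{align*}
\frac dm\big\{2+4\eta^2L^2(2-1/K)+L^2(1-1/K)\big\}\geq\frac{2d}m .
\end{align*}
It therefore follows in full, with $\eta_0=\min\{1/2,\,m/(6L^2)\}$. Likewise, the bound in \cite[Proposition 2.4]{SS} is at least $(2L/m)\sqrt{2d\eta}$.
\end{remark}

We turn to variable steps. Given positive numbers $\Gamma=(\gamma_n)_{n\geq1}$, put $t_0=0$ and $t_n=\gamma_1+\dots+\gamma_n$. Let $(Y_{t_n})_{n\geq0}$ be the Markov chain whose $n$-th transition has kernel $Q_{\gamma_n}$. We write $Y^x$ and $X^x$ for this chain and for the diffusion \eqref{ld} started at $x$.

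\begin{assumption}\label{steps}
(i) The sequence $\Gamma$ is non-increasing, $\gamma_n\to0$ and $t_n\to\infty$.

(ii) The number $\omega=\limsup_{n\to\infty}(\gamma_n-\gamma_{n+1})/\gamma_{n+1}^2$ is finite.
\end{assumption}

\begin{assumption}\label{ass2}
The potential $U$ is $\mathcal C^2$, and $\nabla^2U$ is $\tl L$-Lipschitz in operator norm.
\end{assumption}

This follows from the condition $\|\nabla^3U\|\leq\tl L$ of \cite{SS}.

\begin{theorem}\label{ms3}
Let Assumptions \ref{ass}, \ref{steps} and \ref{ass2} hold with $2\omega<m$. There are a constant $C=C(m,L,\tl L,d)$ and an index $n_1=n_1(m,L,\tl L,d,\Gamma)$ such that, for all $x\in\R^d$ and $n\geq n_1$,
\begin{align*}
W_2\big(\Lcal(X^x_{t_n}),\Lcal(Y^x_{t_n})\big)+W_2\big(\Lcal(Y^x_{t_n}),\pi\big)\leq C(1+|x|)\gamma_n .
\end{align*}
If $C$ may also depend on $\Gamma$, one can take $n_1=1$. The same bounds hold for $d_\Gcal$.
\end{theorem}

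\begin{remark}
Since $1+|x|\leq2(1+|x|^2)$, this gives \cite[Theorem 2.8]{SS}, subject to two necessary points of interpretation. First, the class $\Gcal$ must be normalized, as it implicitly is in the proof there; otherwise $d_\Gcal$ is infinite between distinct laws. Second, a constant independent of $\Gamma$ cannot serve for all $n\geq1$. Indeed, $\gamma_n=\varepsilon/\sqrt n$ has $\omega=0$, and as $\varepsilon\to0$ we have $\gamma_1\to0$ while $d_\Gcal(\Lcal(Y^x_{t_1}),\pi)\to d_\Gcal(\delta_x,\pi)>0$.
\end{remark}

For the explicit bounds, set
\begin{align}\label{A}
A(\gamma,M)=5L^2d+\frac23\gamma L^4M+\frac3{2m}\big(d^2\tl L^2+L^3d+L^4M\big).
\end{align}

\begin{theorem}\label{ms4}
Let Assumptions \ref{ass} and \ref{ass2} hold, and let $\gamma_k\leq1/L$ for all $k$. Let $M$ be any upper bound for $\sup_{k\geq0}\E|Y^x_{t_k}|^2$; the value $M=\frac Lm(|x|^2+12d/m)$ is always admissible. Then, for $n\geq1$,
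\begin{align*}
W_2^2\big(\Lcal(Y^x_{t_n}),\pi\big)\leq2\Big(|x|^2+\frac dm\Big)\prod_{k=1}^n(1-m\gamma_k)
+\sum_{i=1}^n\gamma_i^3A(\gamma_i,M)\prod_{k=i+1}^n(1-m\gamma_k).
\end{align*}
\end{theorem}

\begin{corollary}\label{ms5}
If in addition Assumption \ref{steps} (i) holds, then $W_2(\Lcal(Y^x_{t_n}),\pi)\to0$.
\end{corollary}

\begin{corollary}\label{ms6}
Under Assumptions \ref{ass} and \ref{ass2}, for $0<\eta\leq m/(6L^2)$,
\begin{align*}
W_2^2(\pi_\eta,\pi)\leq\frac{\eta^2}m\,A(\eta,2d/m).
\end{align*}
\end{corollary}

\begin{remark}
Let $\kappa=2mL/(m+L)$, so that $\kappa\leq2m$. In \cite[Theorem 2.10]{SS}, the factors $1-m\gamma_k$ are replaced by the larger $1-\kappa\gamma_k/2$, and $A(\gamma,M)$ is replaced by a quantity that is at least
\begin{align*}
6L^2d+4\gamma L^4M+3\kappa^{-1}\big(2d^2\tl L^2+L^4d/m+L^4M\big)\geq A(\gamma,M).
\end{align*}
The bound in \cite[Corollary 2.12]{SS} is $2\kappa^{-1}\eta^2$ times that quantity, with $\gamma=\eta$ and some $M\geq2d/m$. So our bounds imply both.
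\end{remark}

\section{Proofs of Theorem \ref{ms} and Proposition \ref{ms2}}\label{sec3}

\subsection{Preliminaries}

For fixed vectors $v,v_0,\dots,v_{K-1}$, the sum $v+\sum_iH_iv_i$ has mean $\frac1K\sum_i(v+v_i)$ and total variance $\frac1K(1-\frac1K)\sum_i|v_i|^2$. Hence
\begin{align}\label{bern}
\E\Big|v+\sum_iH_iv_i\Big|^2\leq\frac1K\sum_i\big(|v+v_i|^2+|v_i|^2\big).
\end{align}
We apply this conditionally on $(\zeta_i)$. Note that $\frac1K\sum_is_i\leq\eta/2$ and $\frac1K\sum_is_i^2\leq\eta^2/3$, and that $\E|\hat x_i-x|^2=s_i^2|\nabla U(x)|^2+2s_id$. The case $v=0$ therefore gives, for every $\eta>0$,
\begin{align}\label{S}
\E|S(x)|^2\leq\frac23L^2\eta^2|\nabla U(x)|^2+2L^2\eta d .
\end{align}

We also need the bound
\begin{align}\label{gauss}
\TV\big(N(u,2\eta I_d),N(v,2\eta I_d)\big)=\mathbb P\Big(|N(0,1)|\leq\frac{|u-v|}{2\sqrt{2\eta}}\Big)\leq\frac{|u-v|}{3\sqrt\eta}.
\end{align}
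The equality comes from evaluating both laws on the half-space where the first density is larger. The inequality holds because the standard normal density is less than $2/5$.

\subsection{Auxiliary results}

The first lemma is the key step.

\begin{lemma}\label{contr}
If $0<\eta\leq1/L$, then for all $x,y\in\R^d$,
\begin{align*}
\E|G(x)-G(y)|^2\leq(1-2m\eta+6L^2\eta^2)|x-y|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Put $z=x-y$, $g=\nabla U(x)-\nabla U(y)$ and $g_i=\nabla U(\hat x_i)-\nabla U(\hat y_i)$. Then
\begin{align*}
G(x)-G(y)=z-\eta D,\qquad D=g+\sum_iH_i(g_i-g),\qquad\E D=\frac1K\sum_i\E g_i .
\end{align*}
The noise cancels in $\hat x_i-\hat y_i=T_{s_i}(x)-T_{s_i}(y)=z-s_ig$. We have $|g|\leq L|z|$ and, by \eqref{T}, $|g_i|\leq L|z|$. So \eqref{bern} gives $\E|D|^2\leq5L^2|z|^2$.

Moreover, $\hat x_i$ lies within distance $s_iL|z|$ of $\hat y_i+z$. By \eqref{mono},
\begin{align*}
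\langle z,g_i\rangle\geq\langle z,\nabla U(\hat y_i+z)-\nabla U(\hat y_i)\rangle-s_iL^2|z|^2\geq(m-s_iL^2)|z|^2 .
\end{align*}
Averaging over $i$ gives $\langle z,\E D\rangle\geq(m-\eta L^2/2)|z|^2$. Now expand $\E|z-\eta D|^2$.
\end{proof}

The second lemma says that $Q_\eta$ preserves a ball.

\begin{lemma}\label{ball}
Let $0<\eta\leq m/(6L^2)$ and $r=\sqrt{2d/m}$. If $\|Y\|_2\leq r$, then $\|G(Y)+\sqrt{2\eta}\,\xi\|_2\leq r$.
\end{lemma}

\begin{proof}
Insert $\|\nabla U(Y)\|_2\leq Lr$, $2d=mr^2$ and $L^2\eta\leq m/6$ in \eqref{S}. This gives
\begin{align*}
\|S(Y)\|_2^2\leq\big(\tfrac1{54}+\tfrac16\big)m^2r^2\leq\big(\tfrac49mr\big)^2 .
\end{align*}
Since $T_\eta(0)=0$, \eqref{T} yields $\|G(Y)\|_2\leq(1-\frac59m\eta)r$. As $m\eta\leq1/6$, we have $(1-\frac59m\eta)^2\leq1-m\eta$. By independence of $\xi$,
\begin{equation*}
\|G(Y)+\sqrt{2\eta}\,\xi\|_2^2\leq(1-m\eta)r^2+2\eta d=r^2 .\qedhere
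\end{equation*}
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem \ref{ms}]
Let $\rho=\sqrt{1-m\eta}$. Drive two copies $\tl X_n$ and $Z_n$ of \eqref{prlmc} by the same $(G_n,\xi_n)$. Since $6L^2\eta\leq m$, Lemma \ref{contr} gives
\begin{align}\label{sync}
\|\tl X_n-Z_n\|_2\leq\rho^n\|\tl X_0-Z_0\|_2 .
\end{align}
The case $n=1$ shows that $\mu\mapsto\mu Q_\eta$ is a $\rho$-contraction for $W_2$. By Lemma \ref{ball} it maps the closed ball $\{\mu:W_2(\mu,\delta_0)\leq r\}$ into itself. Banach's theorem gives a fixed point $\pi_\eta$ in this ball, that is, a stationary distribution with $\pi_\eta(|x|^2)\leq2d/m$.

Now take $\tl X_0=x$ and $Z_0\sim\pi_\eta$, so that $Z_n\sim\pi_\eta$. Condition on $Z_0$, $G_1,\dots,G_n$ and $\xi_1,\dots,\xi_{n-1}$. Then $\tl X_n$ and $Z_n$ are Gaussian with covariance $2\eta I_d$, and their means differ by $G_n(\tl X_{n-1})-G_n(Z_{n-1})=\tl X_n-Z_n$. Averaging \eqref{gauss} and using \eqref{sync}, we get
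\begin{align*}
\TV(\Lcal(\tl X_n),\pi_\eta)\leq\frac{\E|\tl X_n-Z_n|}{3\sqrt\eta}\leq\frac{\rho^n(|x|+r)}{3\sqrt\eta},
\end{align*}
which is \eqref{tv}.

Finally, let $\nu$ be any stationary distribution, with no moment assumed. For every Borel set $F$, \eqref{tv} and bounded convergence give $\nu(F)=\int Q_\eta^n(x,F)\,\nu(\dif x)\to\pi_\eta(F)$. Hence $\nu=\pi_\eta$.
\end{proof}

\begin{remark}
By \eqref{S}, $Q_\eta$ maps $\Pcal_2$ into itself. Lemma \ref{ball} is thus needed only for the constant $2d/m$. Without it, the proof gives existence, uniqueness and geometric convergence for all $\eta<m/(3L^2)$. This includes every step size covered by the Lyapunov condition of \cite[Lemma 3.6]{SS}, which requires $\eta<m/(1+3L^2)$.

These three conclusions also hold when one Brownian path drives the whole step, as in \cite[(2.5)]{CCLZ}, so that $\sqrt{s_i}\,\zeta_i=B_{s_i}$ and $\sqrt\eta\,\xi=B_\eta$. Lemma \ref{contr} is unaffected. The last increment $B_\eta-B_{s_{K-1}}$ is independent of $(H_i)$ and of the earlier path, so \eqref{gauss} applies with $\eta/K$ in place of $\eta$.
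\end{remark}

To compare PRLMC with $\pi$, we first record two moments. Integration by parts gives $\pi(\langle x,\nabla U(x)\rangle)=d$. By \eqref{mono} and \eqref{coco} with $y=0$,
\begin{align}\label{pi}
\pi(|x|^2)\leq d/m,\qquad\pi(|\nabla U|^2)\leq Ld .
\end{align}
Given $\mu\in\Pcal_2$, let $(X_0,Y)$ be an optimal coupling of $\pi$ and $\mu$. Take this pair, the Brownian motion $B$ and the variables $((H_i),(\zeta_i))$ independent. Run \eqref{ld} from $X_0$, and put $Y'=G(Y)+\sqrt2B_\eta$. Then $X_s\sim\pi$ for all $s$, $Y'\sim\mu Q_\eta$, and
\begin{align}\label{dec}
X_\eta-Y'=T_\eta(X_0)-T_\eta(Y)+\eta S(Y)-J,\qquad J=\int_0^\eta\big(\nabla U(X_s)-\nabla U(X_0)\big)\dif s .
\end{align}
By \eqref{pi} and Minkowski's inequality,
\begin{align}
\|X_s-X_0-\sqrt2B_s\|_2&\leq s\sqrt{Ld},\label{drift}\\
\|J\|_2\leq L\int_0^\eta\big(\sqrt{2sd}+s\sqrt{Ld}\big)\dif s&\leq\Big(1+\tfrac12\sqrt{L\eta}\Big)L\eta\sqrt{\eta d}.\label{J}
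\end{align}

\begin{proof}[Proof of Proposition \ref{ms2}]
Take $\mu=\pi_\eta$ and write $w=W_2(\pi_\eta,\pi)$. Since $L\eta\leq1/6$, \eqref{J} gives $\|J\|_2\leq\frac54L\eta\sqrt{\eta d}$. Since $\|Y\|_2^2\leq2d/m$ and $L^2\eta\leq m/6$, \eqref{S} gives $\|S(Y)\|_2^2\leq(\frac29+2)L^2\eta d\leq\frac94L^2\eta d$. Thus \eqref{dec} and \eqref{T} yield
\begin{align*}
w\leq(1-m\eta)w+\tfrac{11}4L\eta\sqrt{\eta d}.
\end{align*}
The claim follows because $11/4<2\sqrt2$.
\end{proof}

\section{Convergence rate for decreasing-step PRLMC}\label{sec4}

\subsection{Auxiliary results}

We need a moment bound and a one-step inequality. Both are proved in Appendix \ref{app}.

\begin{lemma}\label{mom}
Let Assumption \ref{ass} hold, and let $\gamma_k\leq1/L$ for all $k$. For any initial law in $\Pcal_2$ and all $n\geq0$,
\begin{align*}
\E|Y_{t_n}|^2\leq\frac Lm\Big(e^{-mt_n/3}\,\E|Y_0|^2+\frac{12d}m\Big).
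\end{align*}
\end{lemma}

\begin{proposition}\label{one}
Let Assumptions \ref{ass} and \ref{ass2} hold. If $0<\gamma\leq1/L$ and $\mu(|x|^2)\leq M<\infty$, then
\begin{align*}
W_2^2(\mu Q_\gamma,\pi)\leq\big\{(1-m\gamma)W_2(\mu,\pi)+a\gamma^2\big\}^2+b\gamma^3,
\end{align*}
where $a=\big\{\frac32(d^2\tl L^2+L^3d+L^4M)\big\}^{1/2}$ and $b=5L^2d+\frac23\gamma L^4M$.
\end{proposition}

Note that $a^2/m+b=A(\gamma,M)$. We combine the proposition with the convexity inequality
\begin{align}\label{cvx}
\{(1-u)p+q\}^2\leq(1-u)p^2+q^2/u,\qquad0<u\leq1 .
\end{align}

\subsection{Proof of Theorem \ref{ms3}}

\begin{proof}
Put $M=\frac Lm(1+|x|^2+12d/m)$. By \eqref{S}, each step multiplies $1+\E|Y^x_{t_k}|^2$ by at most a constant depending on $L$, $d$ and $\gamma_1$. From some index on the steps are at most $1/L$, and Lemma \ref{mom} applies from that index. Since $t_n\to\infty$ and $2\omega<m$, there is $n_0\geq1$, independent of $x$, such that for $n>n_0$,
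\begin{align}\label{n0}
\gamma_n\leq1/L,\qquad\E|Y^x_{t_{n-1}}|^2\leq M,\qquad\gamma_{n-1}/\gamma_n\leq1+m\gamma_n/2 .
\end{align}
In particular $(1-m\gamma_n)\gamma_{n-1}/\gamma_n\leq1-m\gamma_n/2$.

Let $q_n=W_2(\Lcal(Y^x_{t_n}),\pi)/\gamma_n$ and $A_*=A(1/L,M)$. Divide the inequality of Proposition \ref{one} by $\gamma_n^2$ and apply \eqref{cvx}. For $n>n_0$ this gives
\begin{align*}
q_n^2\leq\big\{(1-m\gamma_n/2)q_{n-1}+a\gamma_n\big\}^2+b\gamma_n\leq(1-m\gamma_n/2)q_{n-1}^2+2A_*\gamma_n .
\end{align*}
By induction,
\begin{align*}
q_n^2\leq e^{-m(t_n-t_{n_0})/2}q_{n_0}^2+4A_*/m,\qquad n\geq n_0 .
\end{align*}
Here $A_*\leq C(1+|x|^2)$ with $C=C(m,L,\tl L,d)$. Also $q_k^2\leq C_\Gamma(1+|x|^2)$ for $k\leq n_0$, where $C_\Gamma$ may depend on $\Gamma$. As the exponential factor tends to zero, both assertions about $W_2(\Lcal(Y^x_{t_n}),\pi)$ follow.

By \eqref{mono}, two solutions of \eqref{ld} with the same Brownian motion satisfy $|X^x_t-X^y_t|\leq e^{-mt}|x-y|$. Taking $y\sim\pi$ gives
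\begin{align*}
W_2(\Lcal(X^x_{t_n}),\pi)\leq e^{-mt_n}\big(|x|+\sqrt{d/m}\big).
\end{align*}
By \eqref{n0}, $\gamma_{n_0}/\gamma_n\leq e^{m(t_n-t_{n_0})/2}$ for $n\geq n_0$, so $e^{-mt_n}/\gamma_n\to0$. The triangle inequality and $d_\Gcal\leq W_2$ finish the proof.
\end{proof}

\section{Explicit bounds in 2-Wasserstein distance}\label{sec5}

Under the hypotheses of Proposition \ref{one}, inequality \eqref{cvx} with $u=m\gamma$ gives
\begin{align}\label{rec}
W_2^2(\mu Q_\gamma,\pi)\leq(1-m\gamma)W_2^2(\mu,\pi)+\gamma^3A(\gamma,M).
\end{align}

\begin{proof}[Proof of Theorem \ref{ms4}]
The stated value of $M$ is admissible by Lemma \ref{mom}. By \eqref{pi}, $W_2^2(\delta_x,\pi)\leq2(|x|^2+d/m)$. Now iterate \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ms5}]
The first term in Theorem \ref{ms4} tends to zero because $t_n\to\infty$. The weights $m\gamma_i\prod_{k=i+1}^n(1-m\gamma_k)$, $1\leq i\leq n$, telescope to a sum at most $1$, and each tends to zero as $n\to\infty$. Since $\gamma_i^2A(\gamma_i,M)\to0$, the second term also tends to zero.
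\end{proof}

\begin{proof}[Proof of Corollary \ref{ms6}]
Apply \eqref{rec} with $\gamma=\eta$, $M=2d/m$ and $\mu=\pi_\eta=\pi_\eta Q_\eta$, and rearrange.
\end{proof}

\appendix
\section{Proofs of the auxiliary results in Section \ref{sec4}}\label{app}

In this appendix the objects of Section \ref{sec3} are formed with a step $\gamma\leq1/L$ in place of $\eta$.

\begin{proof}[Proof of Lemma \ref{mom}]
We use the usual descent estimate for gradient methods with inexact gradients. Normalize $U(0)=0$, fix $y$, and put $g=\nabla U(y)$. By \eqref{m},
\begin{align}\label{U}
\frac m2|y|^2\leq U(y)\leq\frac L2|y|^2,\qquad U(y)\leq\langle g,y\rangle-\frac m2|y|^2\leq\frac{|g|^2}{2m}.
\end{align}
One step from $y$ is $Y'=y-\gamma(g+S(y))+\sqrt{2\gamma}\,\xi$. Using the upper bound in \eqref{m}, then \eqref{S} and \eqref{U}, together with $L\gamma\leq1$, we get
\begin{align*}
\E U(Y')&\leq U(y)-\gamma\,\E\langle g,g+S(y)\rangle+\frac\gamma2\,\E|g+S(y)|^2+L\gamma d\\
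&=U(y)-\frac\gamma2|g|^2+\frac\gamma2\,\E|S(y)|^2+L\gamma d\\
&\leq U(y)-\frac\gamma6|g|^2+2L\gamma d\leq\Big(1-\frac{m\gamma}3\Big)U(y)+2L\gamma d .
\end{align*}
By induction, $\E U(Y_{t_n})\leq e^{-mt_n/3}\,\E U(Y_0)+6Ld/m$. The first part of \eqref{U} turns this into the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{one}]
Use the coupling \eqref{dec}. Put $R=\gamma S(Y)-J$, and let $\E_0$ denote expectation given $(X_0,Y)$. The vector $R-\E_0R$ is orthogonal in $L^2$ to all functions of $(X_0,Y)$. So by \eqref{T},
\begin{align*}
\|X_\gamma-Y'\|_2^2\leq\big\{(1-m\gamma)W_2(\mu,\pi)+\|\E_0R\|_2\big\}^2+\|R-\E_0R\|_2^2 .
\end{align*}
Given $(X_0,Y)$, the vectors $J$ and $S(Y)$ are independent. Hence \eqref{J} and \eqref{S} give
\begin{align*}
\|R-\E_0R\|_2^2\leq\|J\|_2^2+\gamma^2\|S(Y)\|_2^2\leq\Big(\frac94L^2d+\frac23\gamma L^4M+2L^2d\Big)\gamma^3\leq b\gamma^3 .
\end{align*}

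It remains to show that $\|\E_0R\|_2\leq a\gamma^2$. Assumption \ref{ass2} implies
\begin{align*}
|\nabla U(x+h)-\nabla U(x)-\nabla^2U(x)h|\leq\tl L|h|^2/2 .
\end{align*}
Taking $h=\sqrt{2s}\,\zeta$ with $\zeta$ standard Gaussian, we obtain
\begin{align*}
|\E\nabla U(x+\sqrt{2s}\,\zeta)-\nabla U(x)|\leq s\tl Ld .
\end{align*}
By \eqref{drift}, $X_s$ is within $s\sqrt{Ld}$ of $X_0+\sqrt2B_s$ in $L^2$. Likewise the midpoint $\hat Y_i$ is within $s_iL\sqrt M$ of $Y+\sqrt{2s_i}\,\zeta_i$. Since $\nabla U$ is $L$-Lipschitz,
\begin{align*}
\|\E_0[\nabla U(X_s)-\nabla U(X_0)]\|_2&\leq s\big(\tl Ld+L\sqrt{Ld}\big),\\
\|\E_0[\nabla U(\hat Y_i)-\nabla U(Y)]\|_2&\leq s_i\big(\tl Ld+L^2\sqrt M\big).
\end{align*}
Integrate the first bound over $[0,\gamma]$, and sum the second with weights $\gamma/K$. This gives
\begin{align*}
\|\E_0R\|_2\leq\gamma^2\Big(\tl Ld+\tfrac12L\sqrt{Ld}+\tfrac12L^2\sqrt M\Big)\leq a\gamma^2,
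\end{align*}
where the last step is the Cauchy--Schwarz inequality with $1+\frac14+\frac14=\frac32$.
\end{proof}

\end{document}
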